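# Tight PAC-Bayes Bounds for Importance-Weighted SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Lei and Kabán (2023) bound the generalization gap of SGD with data-dependent sampling by a quantity linear in $K$, the KL divergence from uniform sampling. Their update omits the importance weights that make non-uniform sampling unbiased. We find the best possible bound when these weights are included. Take a large sample size $n$, $T\ge n$ steps of size $\eta$, and $T^{-1/2}\le K\le T$. Over convex, $L$-Lipschitz and $(2/\eta)$-smooth losses, the worst expected gap has order $\eta L^2\big(T/n+K+(KT)^{1/4}\big)$. Without smoothness, the last term becomes $\sqrt T$. Thus, for the weighted update, the linear dependence on $K$ cannot be reduced, and at the largest admissible step size a further term is needed. We also give high-probability bounds for bounded losses and the exact effect of capping the weights.

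## 1 Introduction

Stochastic gradient descent (SGD) can often be accelerated by drawing some examples more frequently than others [11, 14, 17, 20]. These methods divide the sampled gradient by $n$ times its sampling probability, which keeps it unbiased. Since the probabilities are computed from the data, the usual stability analysis of SGD [9] does not apply.

London [13] proposed to view the sampling distribution as a PAC-Bayes posterior $\mathbb Q$, with uniform sampling $\mathbb P$ as the prior. Zhou, Lei and Kabán [21] extended this approach to convex problems. For $T\ge n$ and losses in $[0,M]$, their Corollaries 5 and 8 state a bound, with probability $1-\delta$, of order

$$\big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log(1/\delta)\big)\cdot\widetilde O\big(\beta+M/\sqrt n\big),\tag{1.1}$$

where $\beta$ is the stability parameter under uniform sampling. Importance sampling is a main motivation in [21], but the update analyzed there carries no weights. A later paper [22] names this data-dependent correction as the main obstacle and also works without it. How far can (1.1) be extended, or improved, when the weights are present?

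We answer this question up to constant factors, for large $n\le T$ and divergence $T^{-1/2}\le K\le T$. All our bounds concern the weighted update.

For smooth losses with $\eta\alpha\le2$, where $\alpha$ is the smoothness constant, the worst-case price of data-dependent sampling is $\eta L^2(K+(KT)^{1/4})$. With $L=1$ and the parameters $T=n$, $\eta=n^{-1/2}$ recommended in [21], this reads

$$K/\sqrt n+(K/n)^{1/4}.$$

The first term matches (1.1) and rules out the familiar rate $\sqrt{K/n}$. The second, which we attain at $\eta\alpha=2$, exceeds (1.1) polynomially when $K$ is constant. For $1$-smooth losses and the same parameters, we recover the rate $(1+K)/\sqrt n$ in expectation and show that $O(\sqrt n\log n)$ nats can already cause a constant gap.

For non-smooth losses, the price beyond the stability term is $\eta L^2K$. With the parameters recommended in [21] for this case, the coefficient of $K$ is $n$ times smaller than in (1.1).

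Section 2 fixes the setting, and Section 3 states the results. Section 4 specializes them to standard parameter choices. Sections 5 and 6 discuss earlier work and limitations. The appendices contain the proofs.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from $\mathcal D$. Each loss $\ell(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. The risk $R(w)=\mathbb E_z\ell(w;z)$ is assumed finite, and $R_S(w)=\frac1n\sum_i\ell(w;z_i)$.

In the *smooth case*, the gradients are $\alpha$-Lipschitz and $\eta\alpha\le2$. In the *non-smooth case*, nothing further is assumed, and $\nabla\ell$ is a fixed choice of subgradient. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Logarithms are natural.

### 2.1 Posteriors and importance weights

The prior $\mathbb P$ is uniform on $[n]^T$. A posterior $\mathbb Q$ is any distribution on $[n]^T$ with full support, and it may depend on $S$. Write

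$$q_t(i)=\mathbb Q(i_t=i\mid i_1,\dots,i_{t-1}),\qquad \omega_t(i)=\frac1{nq_t(i)}.$$

**Definition 1 (Importance-weighted SGD).** Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and fix $w_1\in\mathcal W$. Draw $\theta=(i_1,\dots,i_T)\sim\mathbb Q$ and set

$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\,\omega_t(i_t)\nabla\ell(w_t;z_{i_t})\big).\tag{2.1}$$

The generalization gap is $G(S,\mathbb Q)=\mathbb E_{\theta\sim\mathbb Q}[R(w_{T+1})-R_S(w_{T+1})]$.

For $K>0$ and $W\in[2,\infty]$, let $\mathcal Q(K,W)$ be the set of posteriors with $D_{\rm KL}(\mathbb Q\|\mathbb P)\le K$ and all weights at most $W$. For example, mixing each $q_t$ equally with the uniform distribution gives $W=2$, as in defensive importance sampling [10].

### 2.2 Stability under the prior

An algorithm is $\gamma$-uniformly stable if replacing one example changes its loss at any test point by at most $\gamma$ [3]. Under $\mathbb P$, all weights equal one, and the loss averaged over $\theta$ is $O(\beta)$-uniformly stable [2, 9], with $\beta$ as below. The table also defines a quantity $V$ used in our bounds.

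| | $\beta$ | $V$ |
|---|---|---|
| Smooth case | $\eta L^2T/n$ | $(KT)^{1/4}$ |
| Non-smooth case | $\eta L^2(\sqrt T+T/n)$ | $\sqrt T$ |

In both cases we put

$$U=\sqrt{K\min\{K,W\}},$$

so that $U=K$ when the weights are not capped.

## 3 Main Results

We begin with a bound that holds for all posteriors at once. It is proved in Appendix A.2.

**Theorem 1 (Upper bound).** *In both cases, every $S$ and every $\mathbb Q\in\mathcal Q(K,W)$ satisfy*

$$|G(S,\mathbb Q)-G(S,\mathbb P)|\le42\,\eta L^2(U+V).\tag{3.1}$$

*If also $\ell\in[0,M]$ on $\mathcal W$, then with probability at least $1-\delta$ over $S$, simultaneously for all $K$, $W$ and $\mathbb Q\in\mathcal Q(K,W)$,*

$$G(S,\mathbb Q)\lesssim\beta\log(e/\delta)+M\sqrt{\frac{\log(e/\delta)}n}+\eta L^2(U+V).$$

Our main result shows that both $U$ and $V$ are needed. It is proved in Appendix B.2.

**Theorem 2 (Lower bounds).** *There are universal constants $c,C,n_0>0$ with the following property. Let $\eta,L>0$, $T\ge n\ge n_0$, $T^{-1/2}\le K\le T$ and $W\ge2$. Let $\alpha>0$ and $\Gamma$ satisfy one of these conditions:*

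- *(a) $\eta\alpha\le2$, $W\ge4/(\eta\alpha)$, $K\ge C\log T/(\eta\alpha)$ and $\Gamma=U$;*
- *(b) $\eta\alpha=2$ and $\Gamma=(KT)^{1/4}$;*
- *(c) $\eta\alpha=4$ and $\Gamma=\sqrt T$.*

*Then there are a distribution $\mathcal D$, an initial point, and a convex, $L$-Lipschitz, $\alpha$-smooth loss in dimension $O(nT)$ such that, with probability at least $1-1/n$ over $S$, some $\mathbb Q\in\mathcal Q(K,W)$ has*

$$G(S,\mathbb Q)\ge c\,\eta L^2\,\Gamma.$$

*The domain may be $\mathbb R^d$, or a ball of radius $4\eta L\Gamma$ on which $0\le\ell\le8\eta L^2\Gamma$.*

Parts (a) and (b) belong to the smooth case. Part (c) is used for the non-smooth case.

### 3.1 Comparison

Take $L=1$, $T=n$ and $\eta=n^{-1/2}$ in the smooth case. For constant $M$ and $\delta$, the expression (1.1) is $\widetilde O((1+K)/\sqrt n)$.

Suppose first that $1\le\eta\alpha\le2$ and $C\log n\le K\le\sqrt n$. Part (a), with uncapped weights, gives a gap of order at least $K/\sqrt n$ with $M\le8$. In this range, no bound for (2.1) can improve on (1.1) by more than logarithmic factors.

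Suppose next that $\eta\alpha=2$ and $K=1$. Part (b) gives a gap of order at least $n^{-1/4}$, whereas (1.1) is $\widetilde O(n^{-1/2})$. Hence (1.1) does not extend to (2.1) under the assumptions of [21].

**Remark 1.** The weights alone cause these gaps. In the examples for (a) and (b), all losses vanish at a common point $w^*$ with $\|w_1-w^*\|\le\eta L/T$. An unweighted step is non-expansive and fixes $w^*$. Without weights, every index sequence therefore has a gap of at most $\eta L^2/T$.

### 3.2 Proof ideas and difficulties

For the upper bound, we couple the weighted run with a uniform run on the same data. The difficulty is that the KL divergence does not control the variance of a weighted gradient: making one example arbitrarily rare costs only about $1/n$ nats per step. We therefore track $\sqrt{\|w_t-w_t'\|^2+\rho^2}$. This function charges small jumps quadratically and large jumps linearly, and unbiasedness controls the expected total length of the large jumps.

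For the lower bound, a few nats cannot describe the sample through the choice of indices. The weights, however, transmit the sampling probabilities themselves. We arrange that only one type of training example has a nonzero gradient at any time. By undersampling that type, the posterior can give the next nontrivial step any weight $\omega\ge1$, at a cost of $O((\omega-1)^2/\omega)$ nats.

Weights within $T^{-2}$ of one first write a faint encoding of the sample into the iterate. Larger weights amplify it and then deposit $J$ orthogonal copies, which incur loss only on unseen examples. When $\eta\alpha=2$, the copies have total norm of order $\eta L\sqrt{J\omega(\omega-1)}$. Choosing $\omega=1+\sqrt{K/T}$ and $J\asymp T$ gives part (b). Choosing $\omega\asymp\min\{K,W\}$ and $J\asymp K/\omega$ gives part (a).

### 3.3 Bounds in expectation

Fix $n,T,\eta,L$ and one of the two cases. Let $\mathcal G(K,W)$ be the supremum of $\mathbb E_SG(S,\mathbb Q_S)$ over all problems in that case, in any dimension and on any domain, and over all measurable choices $\mathbb Q_S\in\mathcal Q(K,W)$.

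**Theorem 3 (Exact rate).** *For $T\ge n\ge n_0$, $T^{-1/2}\le K\le T$ and $W\in[2,\infty]$,*

$$\mathcal G(K,W)\asymp\eta L^2\cdot\begin{cases}T/n+\sqrt{K\min\{K,W\}}+(KT)^{1/4}&\text{in the smooth case},\\[2pt] T/n+\sqrt{K\min\{K,W\}}+\sqrt T&\text{in the non-smooth case}.\end{cases}$$

The smooth case allows every $\alpha\le2/\eta$. For step sizes well below this limit, the fourth-root term can be removed.

**Theorem 4 (Small step sizes).** *In the smooth case with $T\ge n$, posteriors $\mathbb Q_S\in\mathcal Q(K,\infty)$ satisfy*

$$\mathbb E_SG(S,\mathbb Q_S)\lesssim\eta L^2\big(T/n+K+\eta\alpha\sqrt{KT}\big).$$

*If $\eta\alpha\le n^{-1/2}$, the right-hand side is $O(\eta L^2(T/n+K))$.*

These theorems are proved in Appendices B.3 and A.3.

## 4 Applications

We now use the parameter choices of [21]. Throughout, $L=1$ and $n\ge n_0$.

### 4.1 Smooth case

**Corollary 5.** *Let $T=n$, $\eta=n^{-1/2}$ and $1\le K\le n$. In the smooth case,*

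$$\mathcal G(K,\infty)\asymp(K/n)^{1/4}+K/\sqrt n,\qquad\mathcal G(K,2)\asymp(K/n)^{1/4}.$$

Capping the weights thus raises the divergence needed for a constant gap from order $\sqrt n$ to order $n$. Without a cap, the threshold near $\sqrt n$ persists even when all constants of the problem are independent of $n$.

**Corollary 6.** *Let $\alpha=1$, $T=n$ and $\eta=n^{-1/2}$. Posteriors with divergence at most $K$ have expected gap $O((1+K)/\sqrt n)$. Conversely, there is a problem on a ball of radius $10$, with losses in $[0,20]$, for which the following holds. With probability at least $1-1/n$, some posterior with divergence at most $250\sqrt n\log n$ has $G(S,\mathbb Q)\gtrsim1$.*

### 4.2 Non-smooth case

**Corollary 7.** *Let $T=n^2$, $\eta=n^{-3/2}$ and $1\le K\le n^2$. In the non-smooth case,*

$$\mathcal G(K,\infty)\asymp n^{-1/2}+Kn^{-3/2}.$$

**Remark 2.** The weighted update keeps the rate $n^{-1/2}$ up to $K\asymp n$. For the same parameters, the expression (1.1) is already of constant order at $K=\sqrt n$.

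## 5 Related Work

**Stability and lower bounds.** High-probability bounds for uniformly stable algorithms were developed in [3, 4, 7, 8], and the last logarithmic factor was removed in [15]. Dewasurendra [5] showed that their linear dependence on $\log(1/\delta)$ is necessary, using a specially designed stable algorithm. For SGD, the terms $\eta T/n$ and $\eta\sqrt T$ are known from upper bounds [2, 9] and lower bounds [2, 18, 19]. Our contribution is the dependence on $K$ and $W$.

Our construction borrows two ideas. Penalizing unseen examples through a packing of directions is due to Feldman [6]. Encoding the sample in the iterate and accumulating orthogonal displacements come from lower bounds for non-smooth problems [1, 12, 16, 18]. Here the losses are smooth, and the sample reaches the iterate through the weights.

**PAC-Bayes bounds and sampling.** The closest works are [13, 21, 22], which place the prior on index sequences and treat unweighted updates. Analyses of weighted updates [11, 14, 17, 20] address variance and optimization error. We know of no earlier matching bounds for (2.1) in terms of the sampling divergence.

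## 6 Conclusions

We determined the worst expected gap of importance-weighted SGD on convex Lipschitz losses, for large $n\le T$ and $T^{-1/2}\le K\le T$. A term linear in the divergence is unavoidable unless the weights are capped. At the largest step size allowed in [21], a fourth-root term is unavoidable as well.

**Limitations.** Our results neither prove nor refute (1.1) for the unweighted update. The lower bounds use adversarial posteriors, so particular samplers may do better. We prove the fourth-root lower bound only at $\eta\alpha=2$. For a prescribed smaller value of $\eta\alpha$, we do not determine the rate at every $K$.

## A Proofs of the Upper Bounds

### A.1 Lemmas

The first two lemmas are known.

**Lemma A.1 ([2, 9]).** *Under $\mathbb P$, replacing one example changes $\mathbb E_\theta\ell(w_{T+1};z)$ by $O(\beta)$ for every $z$. Hence $\mathbb E_SG(S,\mathbb P)\lesssim\beta$. In the smooth case, for a fixed $\theta$ containing the index $i$ exactly $N_i$ times, replacing $z_i$ moves the unweighted output by at most $2\eta LN_i$.*

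**Lemma A.2 ([15, Corollary 1]).** *A deterministic $\gamma$-uniformly stable algorithm with loss in $[0,M]$ has, with probability at least $1-\delta$, a gap of $O\big(\gamma\log(e/\delta)+M\sqrt{\log(e/\delta)/n}\big)$.*

The next lemma compares a weighted run with a uniform one.

**Lemma A.3.** *Fix $S$ and $\mathbb Q\in\mathcal Q(K,W)$. The runs $(w_t)$ under $\mathbb Q$ and $(w'_t)$ under $\mathbb P$ can be coupled so that $D=w_{T+1}-w'_{T+1}$ satisfies, for all $\rho>0$,*

$$\mathbb E\sqrt{\|D\|^2+\rho^2}-\rho\le\frac{7\eta^2L^2V^2}\rho+K\min\Big\{20\eta L,\frac{8\eta^2L^2W}\rho\Big\}.\tag{A.1}$$

*Proof.* Put $\Phi(x)=\sqrt{\|x\|^2+\rho^2}$. Since $\Phi$ is $1$-Lipschitz and the square root is concave,

$$\Phi(x-\eta Y)\le\Phi(x)-\frac{\eta\langle x,Y\rangle}{\Phi(x)}+\min\Big\{2\eta\|Y\|,\frac{\eta^2\|Y\|^2}{2\Phi(x)}\Big\}.\tag{A.2}$$

Condition on both histories before step $t$, and write $q_i=q_t(i)$ and $\omega_i=\omega_t(i)$. Let $k_t$ be the KL divergence of $q_t$ from the uniform distribution. By Pinsker's inequality,

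$$s:=\sum_i|q_i-1/n|=\sum_iq_i|\omega_i-1|\le\sqrt{2k_t}.$$

Draw $(i_t,i'_t)$ from a maximal coupling. Both indices equal $i$ with probability $\min\{q_i,1/n\}$, and they differ with probability $s/2$.

Let $g_i=\nabla\ell(w_t;z_i)$ and $g_i'=\nabla\ell(w'_t;z_i)$. We apply (A.2) with $x=w_t-w'_t$ and $Y=\omega_{i_t}g_{i_t}-g'_{i'_t}$, noting that projection does not increase the distance. Unbiasedness gives $\mathbb EY=\frac1n\sum_i(g_i-g_i')$. Call an index *heavy* if $\omega_i>2$, and *light* otherwise.

*Heavy indices.* We have $k_t=\frac1n\sum_i\chi(nq_i)$, where $\chi(u)=u\log u-u+1\ge0$. For $u\le1/2$, $\chi(u)\ge(1-\log2)/2$. So the fraction of heavy indices is at most $6.6k_t$.

If $i_t=i$ is heavy, then $\|Y\|\le\frac32L\omega_i$. As $q_i\omega_i=1/n$, heavy indices contribute at most

$$6.6k_t\min\Big\{3\eta L,\frac{9\eta^2L^2W}{8\rho}\Big\}\le k_t\min\Big\{20\eta L,\frac{8\eta^2L^2W}\rho\Big\}$$

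to the expectation of the last term in (A.2).

*Light indices.* Here $\|Y\|\le3L$. Convexity gives $\langle x,\mathbb EY\rangle\ge0$. In the non-smooth case, the linear term and the light indices therefore contribute at most $9\eta^2L^2/(2\rho)$ together.

In the smooth case we need a finer estimate. If both indices equal a light $i$, then $|\omega_i-1|\le1$ and

$$\|Y\|^2=\|g_i-g'_i+(\omega_i-1)g_i\|^2\le\|g_i-g_i'\|^2+5L^2|\omega_i-1|.$$

Adding the event that the indices differ, we get

$$\mathbb E\big[\|Y\|^2\,\mathbb I[i_t\text{ light}]\big]\le\frac1n\sum_i\|g_i-g_i'\|^2+\frac{19}2L^2s.$$

Co-coercivity and $\eta\alpha\le2$ give $\eta\langle x,\mathbb EY\rangle\ge\frac{\eta^2}{2n}\sum_i\|g_i-g'_i\|^2$. The linear term in (A.2) thus cancels the contribution of the sum. What remains is at most $19\eta^2L^2s/(4\rho)\le7\eta^2L^2\sqrt{k_t}/\rho$.

Finally, the chain rule gives $\sum_t\mathbb Ek_t\le K$, and hence $\sum_t\mathbb E\sqrt{k_t}\le\sqrt{KT}$. Summing over $t$ proves (A.1). ∎

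### A.2 Proof of Theorem 1

Take $\rho=\eta L(U+V)$ in (A.1). The first term on the right is at most $7\eta LV$. The second is at most $20\eta LU$: use the first entry of the minimum if $K\le W$, and the second otherwise. Thus $\mathbb E\|D\|\le21\eta L(U+V)$. Since $R-R_S$ is $2L$-Lipschitz, (3.1) follows.

Now regard the law of $w'_{T+1}$ as the output of a deterministic algorithm, with loss $\mathbb E_\theta\ell(w'_{T+1};z)$. Lemmas A.1 and A.2 bound $G(S,\mathbb P)$ on an event that does not involve $\mathbb Q$. Adding (3.1) gives the second claim. ∎

### A.3 Proof of Theorem 4

Let $\bar\alpha=\max\{\alpha,1/(\eta T)\}$, $\rho=L/\bar\alpha$, $\tau=\eta T/n$ and $H=R-R_S$. Write $w,w'$ for the coupled outputs. The function $R$ is $\bar\alpha$-smooth, $R_S$ is convex, and $H$ is $2L$-Lipschitz. With Young's inequality, this gives

$$H(w)-H(w')\le\frac{\|\nabla H(w')\|^2}{2\bar\alpha}+\min\{2L\|D\|,\bar\alpha\|D\|^2\}.\tag{A.3}$$

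Since $\Phi(D)-\rho\ge\|D\|^2/(\|D\|+2\rho)$, the minimum is at most $4L(\Phi(D)-\rho)$. By Lemma A.3, its expectation is at most $\eta L^2(28\eta\bar\alpha\sqrt{KT}+80K)$.

For the gradient term we use a vector form of the second-moment argument in [7]. Fix the indices of the uniform run, which are independent of $S$. Put $b_i=2\eta LN_i$, so that $\frac1n\sum_ib_i=2L\tau$. The vector $\zeta(w,z)=\nabla R(w)-\nabla\ell(w;z)$ is $2\bar\alpha$-Lipschitz in $w$. For fixed $w$, it has mean zero and second moment at most $L^2$.

Let $w'^{(i)}$ be the output after replacing $z_i$ by an independent copy $z'_i$, and set $\zeta_i=\mathbb E_{z_i'}\zeta(w'^{(i)},z_i)$. By Lemma A.1,

$$\Big\|\nabla H(w')-\frac1n\sum_i\zeta_i\Big\|\le4\bar\alpha L\tau.$$

We have $\mathbb E_{z_i}\zeta_i=0$ and $\mathbb E\|\zeta_i\|^2\le L^2$. For $i\ne j$, it follows that

$$\mathbb E\langle\zeta_i,\zeta_j\rangle=\mathbb E\langle\zeta_i-\mathbb E_{z_j}\zeta_i,\ \zeta_j-\mathbb E_{z_i}\zeta_j\rangle\le4\bar\alpha^2b_ib_j.$$

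Using also $\|\nabla H\|\le2L$ and $\bar\alpha\tau\ge1/n$, we obtain

$$\mathbb E\|\nabla H(w')\|^2\lesssim L^2\big(1/n+\min\{1,\bar\alpha\tau\}^2\big)\le2L^2\bar\alpha\tau.$$

The first term of (A.3) therefore has expectation $O(L^2\tau)$. Also $\mathbb EH(w')\lesssim L^2\tau$ by Lemma A.1. The first claim follows because $\eta\bar\alpha\sqrt{KT}\le\eta\alpha\sqrt{KT}+K+1$ and $T\ge n$. The second follows from $\sqrt{KT/n}\le K+T/n$. ∎

## B Proofs of the Lower Bounds and Applications

In the constructions we take $\eta=L=1$, so that $\alpha$ stands for $\eta\alpha$. The general case follows by replacing $\ell(w;z)$ with $\eta L^2\ell(w/(\eta L);z)$. This multiplies iterates by $\eta L$ and gaps by $\eta L^2$.

### B.1 The construction

Write $\kappa(\omega)=2(\omega-1)^2/\omega$. On $[1,\infty)$, this function is increasing and at most $2\omega$.

**Proposition B.1.** *Let $T\ge n\ge n_0$, $1/T\le\alpha\le4$, $\omega\ge1$ and $\lambda=\alpha\omega>2$. Let $J\ge1$ be an integer, and put*

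$$\lambda'=\min\{\lambda,4\},\quad\omega'=\frac{\lambda'}\alpha,\quad J'=\frac{60\log T}{\lambda'-2},\quad\Delta=\frac{\sqrt{J(\lambda-1)(\lambda-2)}}\alpha.$$

*Assume that*

$$\alpha\Delta\ge1,\qquad J'\omega'+(J+1)\omega\le T/16.\tag{B.1}$$

*Then there is a problem in dimension $O(nT)$ with nonnegative, convex, $1$-Lipschitz, $\alpha$-smooth losses and the following property. With probability at least $1-1/n$, some posterior with weights at most $\max\{\omega,1+T^{-2}\}$ satisfies*

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le T^{-3}+J'\kappa(\omega')+(J+1)\kappa(\omega),\qquad G(S,\mathbb Q)\gtrsim\Delta.$$

*The domain may be any closed convex set containing the ball of radius $4\Delta$ about the origin. This ball contains a common zero of all the losses, at distance at most $1/T$ from $w_1$.*

*Proof.* We define the losses together with a planned sequence of moves. We then give a posterior that carries out the plan.

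**Step 1: the distribution and a code.** Let $N=\lfloor n/400\rfloor$ and $m=12N$. Each *marker* $k\in[N]$ has probability $1/(4n)$. The remaining mass is split equally among three further examples, called *write*, *odd* and *even*. Let $A\subseteq[N]$ be the set of markers in $S$.

Call $S$ *typical* if $|A|\le N/2$ and the frequencies of the three further examples are within $n^{-1/3}$ of their probabilities. These frequencies then lie in $[1/4,1/2]$. By the Chernoff and Hoeffding bounds, $S$ is atypical with probability at most $e^{-N/12}+6e^{-2n^{1/3}}\le1/n$.

A Hamming ball of relative radius $1/4$ covers at most a fraction $e^{-3N/4}<2^{-N}$ of $\{0,1\}^{6N}$. A greedy choice therefore gives $2^N$ words at pairwise relative distance at least $1/4$. Appending to each word its complement gives vectors $\xi_B\in\{0,1\}^m$, indexed by $B\subseteq[N]$. The unit vectors $\psi_B=\xi_B/\sqrt{m/2}$ satisfy

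$$\langle\psi_B,\psi_{B'}\rangle\le3/4\qquad(B\ne B').\tag{B.2}$$

The parameter $w$ consists of a scalar $u$ and blocks $x_j,y_j\in\mathbb R^m$, whose number is fixed in Step 3. Set

$$\mu=T^{-3},\qquad\nu=T^{-11},\qquad\omega_0=\max\{1,2/\alpha\}.$$

Note that $1\le\omega_0\le\omega'\le\omega$. Initially $x_1=-2\nu\mathbf 1$ and all other coordinates are zero.

**Step 2: writing the codeword.** Define

$$a_j=\mu(1-j\mu)\ \ (j\le m+1),\qquad v_j=\nu e_j\ \ (j\le m),\qquad v_{m+1}=\nu\mathbf 1/\omega_0,$$

and let $a_{m+2}=b_{m+2}=0$ and $v_{m+2}=0$. For $j\le m+1$, put

$$t_j=\mu(j-3/4+1/\alpha),\qquad b_j=b_{j+1}+(a_j-a_{j+1})t_j.$$

The loss of *write* depends only on $(u,x_1)$. It is the Moreau envelope

$$f(p)=\min_{p'}\Big\{F(p')+\frac\alpha2\|p'-p\|^2\Big\},\qquad F(u,x)=\max_{j\le m+2}\{b_j-a_ju-\langle v_j,x\rangle\}.$$

It is nonnegative, convex, $\alpha$-smooth and $2\mu$-Lipschitz. By the optimality condition for the minimum,

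$$\nabla f(p)=-(a_j,v_j)\quad\text{if piece $j$ attains $F$ at }p+(a_j,v_j)/\alpha.\tag{B.3}$$

The plan starts with $m+1$ moves on this loss. Move $j\le m$ has weight $1+T^{-2}\xi_{A,j}$, and move $m+1$ has weight $\omega_0$. We claim that the gradient before move $j$ is $-(a_j,v_j)$. For $j=m+2$, this means that the gradient vanishes once writing ends.

Assume the claim for the earlier moves, and let $u_j$ be the current value of $u$. Each of the first $m$ moves increases $u/\mu$ by an amount within $2T^{-2}$ of one. Since $1/\alpha\le T$ and $1/2+1/\alpha\le\omega_0\le2T$,

$$\Big|\frac{u_j+a_j/\alpha}\mu-\Big(j-1+\frac1\alpha\Big)\Big|\le\frac3T\quad(j\le m+1),\qquad\frac{u_{m+2}}\mu\ge m+\frac12+\frac1\alpha-\frac4T.$$

Thus $u_j+a_j/\alpha$ lies in $[t_{j-1}+\mu/8,\ t_j-\mu/8]$, where $t_0=-\infty$ and $t_{m+2}=\infty$.

Consecutive lines $b_l-a_lu$ differ by $(a_l-a_{l+1})(t_l-u)$, and $a_l-a_{l+1}\ge\mu^2$. On this interval, line $j$ therefore exceeds every other line by at least $\mu^3/8=T^{-9}/8$. The $x$-part of the point in (B.3) has norm at most one, and $\|v_l\|\le T^{-10}$ for all $l$. So piece $j$ attains the maximum, which proves the claim.

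Before the last writing move, $x_1\le0$ coordinatewise. After it,

$$x_1=\nu T^{-2}\xi_A=h_1\psi_A,\qquad h_1=T^{-13}\sqrt{m/2}.$$

The same comparison shows that $f(u_{m+2},x)=0$ whenever $\|x\|\le1$. Throughout writing, $0\le u\le4T^{-2}$ and $\|x_1\|\le2\nu\sqrt m$, so $f\le2\mu$.

**Step 3: amplifying and copying.** Let $J_0$ be the largest integer such that

$$h:=h_1(\lambda'-1)^{J_0/2}\le1/\alpha.$$

Then $h>1/(2\alpha)$, because $\sqrt{\lambda'-1}<2$. Moreover, $(\lambda'-1)^{J_0/2}\le T^{14}$ and $\log(\lambda'-1)\ge(\lambda'-2)/2$. This gives $J_0+1\le J'$.

For $1\le j\le J_0+J+1$, *link $j$* is the coordinatewise constraint $x_j\le g_jx_{j+1}+s_jy_j$, where

$$(g_j,s_j)=\begin{cases}(\sqrt{\lambda'-1},\,0)&j\le J_0,\\(\sqrt{\lambda-1},\,0)&j=J_0+1,\\(1,\,\sqrt{\lambda-2})&j>J_0+1.\end{cases}$$

The parameter contains exactly the blocks appearing in these links, so the dimension is $O(nT)$ by (B.1). Put $\lambda_j=1+g_j^2+s_j^2$. This equals $\lambda'$ for $j\le J_0$, and $\lambda$ otherwise.

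Let $\phi(r)=\alpha r^2/2$ for $r\le1/\alpha$, and $\phi(r)=r-1/(2\alpha)$ otherwise. For a nonempty closed convex set $C$, the function $\phi(\operatorname{dist}(w,C))$ is the Moreau envelope of the distance to $C$. It is convex, $1$-Lipschitz and $\alpha$-smooth. Within distance $1/\alpha$ of $C$, its gradient is $\alpha(w-\Pi_Cw)$.

The examples *odd* and *even* have this loss, with $C$ defined by the odd links and by the even links, respectively. All links hold until the last writing move is made.

The plan continues with one move for each link $j$, in order. This move uses the example of the same parity as $j$, with weight $\lambda_j/\alpha$. We claim that before it, $x_j=h_j\psi_A$, all other $x$-blocks vanish, $y_l=s_lh_l\psi_A$ for $l<j$, and $y_l=0$ for $l\ge j$. Here $h_{l+1}=g_lh_l$.

The claim holds for $j=1$. In such a state, only link $j$ is violated. Links of equal parity are halfspace constraints on disjoint triples of coordinates, so projection acts on each triple separately. On the blocks $(x_j,x_{j+1},y_j)$,

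$$w-\Pi_Cw=\frac{h_j}{\lambda_j}(\psi_A,\,-g_j\psi_A,\,-s_j\psi_A),$$

and this difference vanishes elsewhere. Its norm $h_j/\sqrt{\lambda_j}$ is at most $1/\alpha$, because $h_j\le h$ for $j\le J_0+1$ and $h_j=h\sqrt{\lambda-1}$ afterwards. The move therefore sends

$$(h_j\psi_A,\,0,\,0)\longmapsto(0,\,g_jh_j\psi_A,\,s_jh_j\psi_A),$$

which proves the claim by induction.

When the plan ends, all links hold, and $J$ of the $y$-blocks equal $r\psi_A$, where

$$r=h\sqrt{(\lambda-1)(\lambda-2)},\qquad\Delta/2\le r\sqrt J\le\Delta.$$

Every $h_j$ is at most $\sqrt{\lambda-1}/\alpha$. This is at most $\sqrt2\Delta$, by $\alpha\Delta\ge1$ if $\lambda\le3$, and by the definition of $\Delta$ otherwise. Since $\Delta\ge1/4$, all planned states have norm at most $4\Delta$. Projection onto the domain therefore has no effect.

**Step 4: the marker losses.** Give marker $k$ the loss $\phi(\operatorname{dist}(w,C_k))$, where

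$$C_k=\{w:\langle y_j,\psi_B\rangle\le3r/4\text{ for all }j\text{ and all }B\not\ni k\}.$$

If $k\in A$, every such $B$ differs from $A$. By (B.2), all planned states then lie in $C_k$.

If $k\notin A$, take $B=A$. The final state is at distance at least $r\sqrt J/4\ge\Delta/8$ from $C_k$. Since $\phi(t)\ge\frac12\min\{\alpha t^2,t\}$ and $\alpha\Delta\ge1$, its loss on $k$ is at least $\Delta/128$.

It follows that at every planned state, each training example has zero loss and zero gradient, except for the type used in the next move. That type has loss at most $\max\{2\mu,1/(2\alpha)\}\le\Delta/2$. The point with $u=u_{m+2}$ and all blocks zero is a common zero of all losses, within $1/T$ of $w_1$.

**Step 5: the posterior.** Fix a typical $S$. Suppose that the next move has weight $\bar\omega\ge1$ and uses a type with sample frequency $p\in[1/4,1/2]$. Assign probability $1/(n\bar\omega)$ to each index of this type, and spread the remaining probability equally over the other indices. The other indices then have weight at most one. Once the plan is complete, sample uniformly. This defines a posterior with full support and the stated cap.

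Drawing the required type performs exactly the planned move. Any other draw leaves the iterate unchanged. The expected waiting time for the move is $\bar\omega/p$. While waiting, the conditional KL divergence is at most the $\chi^2$ divergence, which equals

$$\frac p{1-p}\Big(1-\frac1{\bar\omega}\Big)^2.$$

By the chain rule, the move contributes at most $\kappa(\bar\omega)$ to $D_{\rm KL}(\mathbb Q\|\mathbb P)$.

The first $m$ moves contribute at most $2mT^{-4}\le T^{-3}$. They are followed by $J_0+1\le J'$ moves of weight at most $\omega'$, and then by $J+1$ moves of weight $\omega$. This proves the divergence bound.

The planned weights sum to at most $2m+T/16\le T/8$. The expected time needed to complete the plan is thus at most $T/2$. By Markov's inequality, it is completed within $T$ steps with probability at least $1/2$.

On completion, $R_S=0$, while the unseen markers have mass at least $N/(8n)$. At any unfinished state, Step 4 and typicality give $R-R_S\ge-n^{-1/3}\Delta/2$. Hence, for large $n_0$,

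$$G(S,\mathbb Q)\ge\frac12\cdot\frac N{8n}\cdot\frac\Delta{128}-\frac{\Delta}{2n^{1/3}}\gtrsim\Delta.\qquad∎$$

### B.2 Proof of Theorem 2

We apply Proposition B.1 three times. In each case, we obtain $\Gamma\lesssim\Delta\le\Gamma$, and $\alpha\Delta\ge1$ for large $n_0$. The stated range of the loss then follows from the common zero and the Lipschitz property.

*(a)* Take $C=3840$, $\omega=\min\{W,K/64\}$ and $J=\lfloor K/(64\omega)\rfloor$. The assumptions give $\alpha\ge1/T$, $\lambda\ge4$ and $J\ge1$. Moreover,

$$J'\omega'=\frac{120\log T}\alpha\le\frac K{32},\qquad(J+1)\omega\le\frac K{32}.$$

So (B.1) holds, and the divergence is at most $T^{-3}+K/8\le K$. Finally,

$$\Delta\asymp\omega\sqrt J\asymp\sqrt{K\omega}\asymp U,\qquad\Delta\le\omega\sqrt J\le U.$$

*(b)* Put $\gamma=\sqrt{K/T}\in[T^{-3/4},1]$, $\omega=1+\gamma$ and $J=\lfloor T/64\rfloor-1$. Then $\lambda'=\lambda=2+2\gamma$ and $J'=30\log T/\gamma\le T/64$. Since $\omega\le2$, the weight cap and (B.1) hold. The divergence is at most $T^{-3}+T\gamma^2/16\le K$, and

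$$\Delta^2=J\gamma(1+2\gamma)/2\asymp T\gamma=\sqrt{KT}.$$

*(c)* Take $\omega=1$ and $J=\lfloor T/32\rfloor-1$. Then $\lambda=4$ and $J'=30\log T\le T/32$, so (B.1) holds. The divergence is at most $T^{-3}$, and $\Delta=\sqrt{6J}/4\asymp\sqrt T$. ∎

### B.3 Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* The upper bounds follow from (3.1) and Lemma A.1. For the lower bounds, we again take $\eta=L=1$.

The loss $\ell(w;z)=-zw$ on $\mathbb R$, with uniform signs $z$ and $w_1=0$, has $\mathbb E_SG(S,\mathbb P)=T/n$. Thus $\mathcal G\ge T/n$.

In an example from Theorem 2, use $\mathbb Q_S=\mathbb P$ on atypical samples. The initial losses are at most one and the iterate then moves at most $T$, so the gap is at least $-3T$. Hence $\mathcal G\ge c\Gamma/2-3T/n$. Together with $\mathcal G\ge T/n$, this gives $\mathcal G\gtrsim\Gamma$.

In the smooth case, part (b) supplies the term $(KT)^{1/4}$. If $U$ exceeds this term, then $K\ge U$ forces $K>T^{1/3}$. Part (a) then applies with $\alpha=2$ and supplies $U$. The non-smooth case contains these examples, and part (c) supplies $\sqrt T$. ∎

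*Proof of Corollaries 5 and 7.* Substitute the parameters into Theorem 3. For $W=2$ and $K\le n$, use $U\le\sqrt{2K}\lesssim(Kn)^{1/4}$. ∎

*Proof of Corollary 6.* The upper bound is Theorem 4. For the lower bound, apply Proposition B.1 with normalized smoothness $n^{-1/2}$, $\omega=4\sqrt n$ and $J=1$. Then $\lambda=4$, $\Delta=\sqrt{6n}$, and (B.1) holds for large $n$. The divergence is at most

$$n^{-3}+8\sqrt n\,(30\log n+2)\le250\sqrt n\log n.$$

Rescaling with $\eta=n^{-1/2}$ gives a constant gap and radius $4\sqrt6<10$. On the ball of radius $10$, the losses are nonnegative, $1$-Lipschitz and have a common zero, so they lie in $[0,20]$. ∎
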